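# A floating-point backward error analysis of the scaling and recovering algorithm for the matrix φ-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Mohy and Liu bounded the backward error of their scaling and recovering algorithm for $\varphi_0(A),\dots,\varphi_p(A)$ in exact arithmetic, and left its numerical backward stability open. We extend their analysis to the rounding errors of the algorithm for full matrices. Suppose that $A$ is $n\times n$, that $\|e^{tA}\|\le Ke^{\omega t}$ for $t\ge0$, and that the precision satisfies an explicit smallness condition. Then there is a single $\Delta A$ such that each computed $\varphi_j$ equals $\varphi_j(A+\Delta A)$ plus a remainder. The relative size of $\Delta A$ is at most the local error level times a polynomial in $n$ and $K$. The remainder, relative to $\varphi_j(\omega)$, has a bound of the same kind, multiplied by powers of $\log\|A\|$ and by an explicit resonance factor determined by the eigenvalues. In particular, the algorithm is mixed forward–backward stable for Hermitian matrices. In the standard model of floating-point arithmetic the resonance factor cannot be removed, and mixed stability fails for $2\times2$ skew-Hermitian matrices. Under a similar precision condition, first dividing $A$ by a random small prime replaces this factor by a polynomial in $n$, $\log\|A\|$ and $1/\eta$, for every spectrum and with probability at least $1-\eta$.

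## 1. Introduction

Exponential integrators for $y'=Ay+g(t,y)$, with $A\in\mathbb C^{n\times n}$, are assembled from the functions [12]
$$
\varphi_0(A)=e^A,\qquad \varphi_j(A)=\int_0^1e^{(1-t)A}\frac{t^{j-1}}{(j-1)!}\,dt,\quad j\ge1 .
$$
They are computed as full matrices for problems of moderate size and for the projected problems of Krylov methods. Stiffness makes $\|A\|$ large in both cases, so the dependence of the errors on $\|A\|$ matters.

The usual method approximates the functions at $2^{-s}A$ and undoes the scaling in $s$ doubling steps [15]. Al-Mohy and Liu [1] start it from Padé approximants with a common denominator. Their main result [1, Theorem 3.1 and the bounds following it] identifies the output with the first block row of the exponential of a perturbed block matrix. The relative perturbations are at most the unit roundoff $u$. Like the analyses it builds on [2, 4, 14], this result assumes exact arithmetic, and [1] closes by posing numerical backward stability as an open problem.

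The known rounding error bounds for repeated squaring are forward bounds [5, 9, 17], [11, sect. 10.3]. They show that the exponential of a normal matrix is computed in a forward stable way. An early rounding error is amplified by about $2^s$, so these bounds are at best of order $u\|A\|$. They do not show that the amplified error is one that a small change in $A$ would produce. We know of no earlier result of that kind, even for Hermitian $A$.

A pure backward error cannot be expected, because rounding can make the computed exponential singular. We therefore use mixed forward–backward errors [10, sect. 1.5]. Choose $K\ge1$ and a real $\omega$ with $|\omega|\le\|A\|$ such that
$$
\|e^{tA}\|\le Ke^{\omega t},\qquad t\ge0. \tag{1.1}
$$
Every matrix has such pairs: for example, $K=1$ with $\omega$ the logarithmic norm. We seek one matrix $\Delta A$ for which the computed matrices $P_j$ satisfy
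$$
\|P_j-\varphi_j(A+\Delta A)\|\le\varepsilon\,\varphi_j(\omega),\qquad j=0,\dots,p. \tag{1.2}
$$
If $A$ has a real eigenvalue at least $\omega-1$, then $\varphi_j(\omega)\le e\|\varphi_j(A)\|$, so (1.2) is a relative bound for each $j$. This covers Hermitian matrices and generators of Markov chains. In general $\varphi_j(A)$ can be much smaller than $\varphi_j(\omega)$.

The size of $\varepsilon$ is governed by the *resonance factor*
$$
R=\max\frac{2^k}{1+|\operatorname{Re}\lambda|+|\operatorname{Re}\mu|+|\operatorname{Im}(\lambda-\mu)-2\pi2^kl|}. \tag{1.3}
$$
The maximum is over eigenvalues $\lambda,\mu$ of $A-\omega I$, integers $0\le k\le s$, and integers $l\ne0$. Put
$$
L_0=\log_2(2+2\|A\|),\qquad L=s+L_0 .
$$
Let $\gamma$ be the local error level of the algorithm, a multiple of $u$ described in section 2. The letter $C$ denotes absolute constants. Our results are as follows.

1. For every $A$ satisfying (1.1), the bound (1.2) holds with
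$$
\|\Delta A\|\le CK^3n\,2^s\gamma,\qquad \varepsilon=CK^6n^5L^2(L+R)\gamma,
$$
provided that $9K^22^s\varepsilon\le1$ (Theorem 3.5). Here $2^s$ is at most of order $\|A\|$ when $s\ge1$. A forward analysis gives only $\varepsilon=O(K^42^s\gamma)$.
2. The factor $R$ is bounded when the spectrum lies in a sector, and it is moderate for most step sizes (Corollary 3.6). For Hermitian matrices, $\varepsilon=O(L^2\gamma)$ with an explicit constant (Corollary 3.2).
3. In the standard model, there are normal $2\times2$ matrices that force a mixed error of at least $2^{-j}Ru/26$ in $\varphi_j$. In these examples $R$ can be of order $\|A\|$ (Theorem 3.7).
4. Scaling by a random prime times a power of two gives (1.2) with $\varepsilon/\gamma$ polynomial in $n$, $K$, $L$ and $1/\eta$. This holds for every spectrum, with probability at least $1-\eta$, under a smallness condition of the same form (Theorem 5.2).

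We ignore overflow and underflow, and we do not treat the modification in [1] for triangular matrices. Unlike the exact-arithmetic bound of [1], ours involve $K$, and they are uninformative when $K$ is very large.

Section 2 sets up the algorithm and the error model. Section 3 contains the upper and lower bounds. Section 4 shows how to avoid resonance and at what cost, and section 5 gives the resulting algorithm. Section 6 concludes.

## 2. Theoretical framework

Throughout, $\|\cdot\|$ is a subordinate matrix norm, $p\ge1$, and $B=A-\omega I$. By (1.1) and Gronwall's inequality,
$$
\|e^{t(B+\Delta)}\|\le Ke^{t/2}\qquad\text{for } t\ge0,\ \|\Delta\|\le \frac1{2K}. \tag{2.1}
$$
In particular, the left side is at most $2K$ for $t\le1$.

Let $N_m/D_m$ be the $[m/m]$ Padé approximant to $\varphi_p$. The method of [1] for full matrices is the following.

**Algorithm 2.1.**

1. Choose $m$ and $s$, and put $X=2^{-s}A$.
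2. Solve $D_m(X)P_p=N_m(X)$.
3. For $j=p-1,\dots,0$, set $P_j=XP_{j+1}+I/j!$.
4. Repeat $s$ times: for $j=p,\dots,0$, replace $P_j$ by $2^{-j}\bigl(P_0P_j+\sum_{k=1}^jP_k/(j-k)!\bigr)$.

We use these facts from [1, sects. 2 and 3]. In exact arithmetic, steps 2 and 3 produce $\rho_j(X)$, where $\rho_0(x)=e^{x+\psi(x)}$ and $\psi(x)=\sum_{k>2m+p}\psi_kx^k$. There is a tabulated threshold $\theta=\theta_{m,p}<9$ such that
$$
\sum_k|\psi_k|\theta^k\le u\theta
$$
and $D_m$ has no zero in $|x|\le\theta$. The parameter $s$ is chosen so that $\|X^r\|_1\le\theta^r$ for some $r$ bounded in terms of $m$ and $p$. We assume that this inequality holds exactly, and not only for an estimate of the norm. Finally, $2^s\le2\|A\|_1/\theta$ whenever $s\ge1$.

As in [1], we work with a block matrix. We also introduce its scalar counterpart:
$$
W=\begin{bmatrix}A&e_1^T\otimes I\\0&J_p(0)\otimes I\end{bmatrix},\qquad
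w=\begin{bmatrix}\omega&e_1^T\\0&J_p(0)\end{bmatrix}.
$$
Here $J_p(0)$ is the nilpotent Jordan block, and blocks are indexed by $0,\dots,p$. For $j\ge1$,
$$
(e^{tW})_{0j}=t^j\varphi_j(tA)=\int_0^te^{(t-r)A}\frac{r^{j-1}}{(j-1)!}\,dr. \tag{2.2}
$$
For $t\ge0$ the matrix $e^{tw}$ is nonnegative, and its first row has entries $\phi_j(t)=t^j\varphi_j(t\omega)$. Define $|Y|_t$ to be the least $c$ such that $\|Y_{kj}\|\le c\,(e^{tw})_{kj}$ for all $k,j$. Then
$$
|YY'|_{t+t'}\le|Y|_t|Y'|_{t'},\qquad |e^{tW}|_t\le K. \tag{2.3}
$$

A *state at time $t>0$* is a matrix $T$ that agrees with $e^{tW}$ outside its first block row. We write that row as $[P_0,tP_1,\dots,t^pP_p]$. The product of states at times $t$ and $t'$ is the state at time $t+t'$ given by
$$
P_j''=(t+t')^{-j}\Bigl(t'^{\,j}P_0P_j'+\sum_{k=1}^j\frac{t^kt'^{\,j-k}}{(j-k)!}P_k\Bigr). \tag{2.4}
$$
For $t=t'$ this is one pass of step 4. Thus Algorithm 2.1 computes states $T_i=\mathrm{fl}(T_{i-1}^2)$ at the times $h_i=2^{i-s}$, starting from a state $T_0$.

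Our upper bounds use only two hypotheses:

- **(H1)** $|T_0-e^{h_0W}|_{h_0}\le\gamma$.
- **(H2)** Each computed product of states satisfies $|\mathrm{fl}(TT')-TT'|_{t+t'}\le\gamma|T|_t|T'|_{t'}$.

Note that (H1) includes the truncation error.

**Lemma 2.2.** *Use the 1-norm. Suppose that the linear solver returns a solution $Y$ of $DY=N$ with residual at most $u_n\|D\|\|Y\|$, where $u_n\ge nu$. Then (H1) and (H2) hold with $\gamma=cu_n$, provided that $cu_n\le1$. The constant $c$ depends only on $m$, $p$, $\theta$ and, polynomially, on $\|X\|$.*

*Proof.* The error in evaluating (2.4) is at most $C(n+p)u$ times the same expression with every matrix replaced by its norm [10, ch. 3]. Since $|T'|_{t'}\ge1$, this gives (H2).

For (H1), the inequality $\|X^r\|\le\theta^r$ implies $\|X^k\|\le c\theta^k$ for all $k$. A power series in $X$ is therefore bounded by $c$ times its absolute series at $\theta$. Apply this to $1/D_m(x)$ and to
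$$
\rho_j(x)-\varphi_j(x)=x^{-j}e^x(e^{\psi(x)}-1).
$$
We obtain $\|D_m(X)^{-1}\|\le c$ and $\|\rho_j(X)-\varphi_j(X)\|\le cu$.

Steps 1–3 consist of one solve with this well-conditioned matrix and a fixed number of operations on matrices of norm at most $c$. They add an error of at most $cu_n$. Finally, $\omega$ is at least the real part of every eigenvalue of $A$. Hence $h_0\omega\ge-\theta$ and $\varphi_j(h_0\omega)\ge e^{-\theta}/j!$, which converts these absolute bounds into (H1). ∎

Passing to the 2-norm or the ∞-norm costs a further polynomial factor in $n$. Classical scaling gives $\|X\|\le\theta$. Under the rule of [1], with $r\ge2$ and $\omega\le2^s$, we still have
$$
\|X\|\le2e(r-1)^2K(1+\theta^r/r!).
$$
Indeed, Taylor's theorem bounds $\sum_{k<r}t^kX^k/k!$ by $eK(1+\theta^r/r!)$ on $[0,1]$, and Markov's inequality bounds its derivative at $0$.

We also need a forward bound of the familiar kind. From now on, $\widetilde W$ denotes $W$ with $A$ replaced by a perturbed matrix $\widetilde A$.

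**Lemma 2.3.** *Let $V=e^{h\widetilde W}$ satisfy $|V^l|_{lh}\le K'$ for $0\le l\le q$. Let $T$ be a state with $|T-V|_h\le\varepsilon_0$. Compute $T^q$ by any sequence of products satisfying (H2), and put $\delta=2K'^2(\varepsilon_0+4K'^2\gamma)$. If $K'^2q\delta\le1$, then each computed power $T^{[l]}$ satisfies*
$$
|T^{[l]}-V^l|_{lh}\le l\delta,\qquad |T^{[l]}|_{lh}\le2K'.
$$

*Proof.* The second inequality follows from the first, which we prove by induction on $l$. Put $E_l=T^{[l]}-V^l$. If $T^{[l]}=\mathrm{fl}(T^{[l']}T^{[l'']})$, then
$$
E_l=V^{l'}E_{l''}+E_{l'}V^{l''}+(E_{l'}E_{l''}+F),\qquad |F|_{lh}\le4K'^2\gamma .
$$
Expanding the first two terms repeatedly writes $E_l$ as a sum of terms $V^aYV^b$ over the nodes of a binary tree. At each of the $l$ leaves, $Y=T-V$. At an inner node, $Y$ is the term in parentheses. The products $l'l''$ at the inner nodes sum to $l(l-1)/2$. Hence
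$$
|E_l|_{lh}\le K'^2\bigl(l\varepsilon_0+4lK'^2\gamma+l^2\delta^2/2\bigr)\le l\delta. \qquad∎
$$

## 3. Backward error analysis

An error committed at time $h$ reaches the output at $1/h$ equally spaced positions in a product. A perturbation of $A$ acts at all positions, through an integral. The analysis compares this sum with this integral.

We call $(\zeta,\Lambda)$, with $\zeta\ge1$, an *absorption pair for the step $h$* if there is a matrix $Z$ with $\|Z\|\le\zeta$ such that
$$
\Bigl\|\sum_{t\in\mathcal G}U(\tau-h-t)FU(t)-\frac1h\int_0^\tau U(\tau-t)ZFU(t)\,dt\Bigr\|\le\Lambda\|F\|. \tag{3.1}
$$
The inequality is required for every matrix $F$, every $\tau\in[0,1]$, every grid $\mathcal G=(t_0+h\mathbb Z)\cap[0,\tau-h]$, and every $U(t)=e^{t(B+\Delta)}$ with $\|\Delta\|\le1/(2K)$. Such a grid has at most $1/h$ points. By (2.1), $\|U(t)\|\le2K$ on $[0,1]$.

**Theorem 3.1.** *Assume (1.1), (H1) and (H2). Let $(\zeta,\Lambda)$ be an absorption pair for each of $h_0,\dots,h_s$, and put*
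$$
\varepsilon=8K^2\gamma\bigl[(s+1)(\Lambda+2K)+4K^2\zeta\bigr].
$$
*If $9K^22^s\varepsilon\le1$, then (1.2) holds for some $\Delta A$ with $\|\Delta A\|\le8K^2\zeta2^s\gamma$.*

*Proof.* Put $f=4K^2\gamma$. Then $\varepsilon\ge8K^2\zeta f$. Define the local errors
$$
F_0=T_0-e^{h_0W},\qquad F_k=T_k-T_{k-1}^2\quad(k\ge1).
$$
Lemma 2.3 applies with $\widetilde A=A$, $K'=K$ and $q=2^s$, because $\delta\le10K^4\gamma\le\varepsilon$. It gives $|T_k|_{h_k}\le2K$, and hence $|F_k|_{h_k}\le f$.

Only the first block row of $F_k$ is nonzero. Let $\iota(G)$ be the block matrix with $G$ in position $(0,0)$ and zeros elsewhere. Write
$$
F_k=e^{\omega h_k}\iota(G_k)+F_k',\qquad \|G_k\|\le f,
$$
where the $(0,0)$ block of $F_k'$ is zero. With $Z_k$ the matrix in (3.1) for the step $h_k$, define
$$
\Delta A=\sum_{k=0}^sh_k^{-1}Z_kG_k .
$$
Then $\|\Delta A\|\le2^{s+1}\zeta f$. This is the claimed bound, and it is at most $2^s\varepsilon/(4K^2)\le1/(2K)$.

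Put $\widetilde A=A+\Delta A$ and $V(t)=e^{t\widetilde W}$. By (2.1) and (2.2), $|V(t)|_t\le2K$ on $[0,1]$. We prove by induction on $i$ that $E_i=T_i-V(h_i)$ satisfies $|E_i|_{h_i}\le\varepsilon$. The case $i=s$ is (1.2).

Define
$$
\mathcal S_{k,i}(Y)=\sum_{l=0}^{2^{i-k}-1}V(h_i-h_k-lh_k)\,Y\,V(lh_k),\qquad
\mathcal I_\tau(G)=\int_0^\tau V(\tau-t)\,\iota(G)\,V(t)\,dt .
$$
Duhamel's formula gives $|V(t)-e^{tW}|_t\le2K^2t\|\Delta A\|$. It also gives $E_0=F_0-\mathcal I_{h_0}(\Delta A)+Y_0$, where
$$
Y_0=\int_0^{h_0}V(h_0-t)\,\iota(\Delta A)\bigl(V(t)-e^{tW}\bigr)dt .
$$
Consequently
$$
|Y_0|_{h_0}\le2K^3h_0^2\|\Delta A\|^2\le8K^3\zeta^2f^2\le\varepsilon^2/8 .
$$
For $k\ge1$ we have
$$
E_k=V(h_{k-1})E_{k-1}+E_{k-1}V(h_{k-1})+F_k+E_{k-1}^2 .
$$
Solve this recurrence and use $\mathcal S_{0,i}\mathcal I_{h_0}=\mathcal I_{h_i}$. The result is
$$
\begin{aligned}
E_i={}&\sum_{k\le i}\Bigl[e^{\omega h_k}\mathcal S_{k,i}(\iota(G_k))-h_k^{-1}\mathcal I_{h_i}(Z_kG_k)\Bigr]+\sum_{k\le i}\mathcal S_{k,i}(F_k')\\
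&-\sum_{k>i}h_k^{-1}\mathcal I_{h_i}(Z_kG_k)+\Bigl[\mathcal S_{0,i}(Y_0)+\sum_{k=1}^i\mathcal S_{k,i}(E_{k-1}^2)\Bigr].
\end{aligned}\tag{3.2}
$$
We bound the four parts in the norm $|\cdot|_\tau$, writing $\tau=h_i$ and $h=h_k$.

*First part.* The $(0,0)$ block of a summand is $e^{\omega\tau}$ times the difference in (3.1), with $F=G_k$ and $t_0=0$. For the $(0,j)$ block, insert (2.2) for the right-hand factor $V$ and interchange the order of summation and integration. This gives
$$
\int_0^\tau e^{\omega(\tau-r)}\frac{r^{j-1}}{(j-1)!}\,H(r)\,dr ,
$$
where $H(r)$ is the difference in (3.1) with $\tau-r$ in place of $\tau$ and with $t_0=-r$. The norm of this block is at most $\Lambda f\phi_j(\tau)$. So each summand contributes at most $\Lambda f$.

*Second part.* For $j\ge1$, the $(0,j)$ block of $V(\tau-h-lh)F_k'V(lh)$ has norm at most
$$
2Kfe^{\omega(\tau-h-lh)}\sum_{a=1}^j\phi_a(h)\frac{(lh)^{j-a}}{(j-a)!}
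=2Kfe^{\omega(\tau-h-lh)}\bigl(\phi_j(lh+h)-e^{\omega h}\phi_j(lh)\bigr).
$$
The sum over $l$ telescopes to $2Kf\phi_j(\tau)$. So each summand contributes at most $2Kf$.

*Third part.* Since $h_i\sum_{k>i}h_k^{-1}\le1$, this part is at most $4K^2\zeta f$.

*Fourth part.* By (2.3) and the induction hypothesis, this part is at most $4K^22^s(\varepsilon^2/8+\varepsilon^2)\le\varepsilon/2$.

The first three parts total at most $\varepsilon/2$, which completes the induction. ∎

If $s=0$, then (H1) is already (1.2) with $\Delta A=0$ and $\varepsilon=\gamma$. Otherwise $2^s$ is at most of order $\|A\|/\theta$, so the bound on $\Delta A$ is a relative one.

For parabolic problems we can take $Z=I$.

**Corollary 3.2.** *Use the 2-norm. Suppose that the numerical range of $B$ lies in the sector $\{-re^{\mathrm i\alpha}:r\ge0,\ |\alpha|\le\vartheta\}$, where $\vartheta<\pi/2$. Assume (H1) and (H2), and put*
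$$
\varepsilon=16(s+1)\bigl(13+4L_0/\cos\vartheta\bigr)\gamma .
$$
*If $9\cdot2^s\varepsilon\le1$, then (1.2) holds with $\|\Delta A\|_2\le8\cdot2^s\gamma$. For Hermitian $A$ one may take $\vartheta=0$ and $\omega=\lambda_{\max}(A)$, and then $\varphi_j(\omega)=\|\varphi_j(A)\|_2$.*

*Proof.* We have $\|e^{zB}\|\le1$ for $|\arg z|\le\pi/2-\vartheta$, so $K=1$. Cauchy's estimate gives $\|Be^{tB}\|\le\min(\|B\|,1/(t\cos\vartheta))$. Hence
$$
v:=\int_0^1\|Be^{tB}\|\,dt\le1+L_0/\cos\vartheta .
$$
Now $U(t)=e^{tB}+\int_0^te^{(t-r)B}\Delta U(r)\,dr$ and $\|\Delta U(r)\|\le1$. It follows that $\|U'(t)\|\le\|Be^{tB}\|+v+1$, and so $\int_0^1\|U'\|\le2v+1$.

Take $Z=I$ in (3.1). Compare the term at $t\in\mathcal G$ with the mean of the integrand over $[t,t+h]$. Their difference is at most
$$
2\|F\|\Bigl(\int_t^{t+h}\|U'\|+\int_{\tau-h-t}^{\tau-t}\|U'\|\Bigr).
$$
These differences total at most $4(2v+1)\|F\|$. The part of $[0,\tau]$ not covered by these intervals has length at most $2h$ and contributes at most $8\|F\|$. Thus $(1,8v+12)$ is an absorption pair, and Theorem 3.1 gives the result. The last assertion holds because $\varphi_j$ is positive and increasing on $\mathbb R$. ∎

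General matrices require two lemmas. Both use Blaschke products, as in resolvent estimates for contractions and power-bounded matrices [7, 16, 18]. The first lemma is a half-plane form of those estimates (see also [13]), and we prove it for completeness.

**Lemma 3.3.** *Let $\operatorname{Re}z>0$, and let $d$ be the distance from $z$ to the spectrum of $B$. Then $\|(zI-B)^{-1}\|\le2enK/d$.*

*Proof.* Taking Laplace transforms in (1.1) gives $\|(zI-B)^{-1}\|\le K/\operatorname{Re}z$. Put $\delta=d/(2n)$. If $\operatorname{Re}z\ge\delta$, we are done. Otherwise consider
$$
(yI-B)^{-1}\prod_\lambda\frac{y-\lambda}{y-2\delta+\bar\lambda},
$$
where eigenvalues are counted with algebraic multiplicity. This function is analytic for $\operatorname{Re}y\le\delta$, vanishes at infinity, and has norm at most $K/\delta$ on the boundary line. The maximum principle gives the same bound at $y=z$. Finally,
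$$
|z-2\delta+\bar\lambda|\le|z-\lambda|+2\delta\le(1+1/n)|z-\lambda| ,
$$
so $\|(zI-B)^{-1}\|\le(K/\delta)(1+1/n)^n$. ∎

The second lemma supplies an approximate inverse that is accurate on the slowly decaying components.

**Lemma 3.4.** *If $S\in\mathbb C^{n\times n}$ satisfies $\|S^l\|\le K$ for all $l\ge0$, then there is a matrix $Z$ with*
$$
\|Z\|\le CKn,\qquad\sum_{l\ge0}\|S^l(I-SZ)\|\le CKn^4 .
$$

*Proof.* Put $r=e^{-1/(2n^2)}$ and
$$
\beta_\lambda(z)=\frac{r^{-1}(z-\lambda)}{r^{-2}-\bar\lambda z},
$$
which has modulus one on $|z|=1/r$. Let $\beta^+$ be the product of the $\beta_\lambda$ over the eigenvalues of $S$ with $|\lambda|>e^{-1/n}$. Let $\beta^-$ be the product over the others. Algebraic multiplicities are counted in both.

We have $|\beta^+(0)|\ge e^{-3/2}$. Define
$$
b=\beta^+/\beta^+(0),\qquad g(z)=(1-b(z))/z,\qquad Z=g(S),
$$
so that $I-SZ=b(S)$. On $|z|=1/r$ we have $|g|\le6$. By Parseval's identity and the Cauchy–Schwarz inequality, the moduli of the Taylor coefficients of $g$ sum to at most $6(1-r^2)^{-1/2}\le Cn$. Thus $\|Z\|\le CKn$.

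The function $\beta^+(z)\beta^-(z)(zI-S)^{-1}$ is analytic for $|z|\le1/r$. By the maximum principle, its norm there is at most $K/(r^{-1}-1)\le2Kn^2$. For $|z|=r$ and $|\lambda|\le e^{-1/n}$ we have
$$
|z-\lambda|\ge\frac1{2en},\qquad |r^{-2}-\bar\lambda z|\le r|z-\lambda|+\frac3{n^2}.
$$
Hence $1/|\beta_\lambda(z)|\le1+6e/n$ and $1/|\beta^-(z)|\le C$. Therefore $\|b(z)(zI-S)^{-1}\|\le CKn^2$ on $|z|=r$.

The function $b(z)(zI-S)^{-1}$ has no poles in $r\le|z|\le1/r$. So Cauchy's integral for $S^lb(S)$ can be moved to the circle $|z|=r$, and it gives $\|S^lb(S)\|\le CKn^2r^l$. Summing over $l$ completes the proof. ∎

We can now prove the main result.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $A$ satisfy (1.1), let the computation satisfy (H1) and (H2), and put*
$$
\varepsilon=CK^6n^5L^2(L+R)\gamma .
$$
*If $9K^22^s\varepsilon\le1$, then there is a matrix $\Delta A$ such that*
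$$
\|\Delta A\|\le CK^3n\,2^s\gamma,\qquad
\|P_j-\varphi_j(A+\Delta A)\|\le\varepsilon\,\varphi_j(\omega),\quad j=0,\dots,p .
$$

*Proof.* By Theorem 3.1, it suffices to show that
$$
\zeta=CKn,\qquad\Lambda=CK^4n^5L(L+R)
$$
form an absorption pair for each $h=2^{-k}$ with $0\le k\le s$. Apply Lemma 3.4 to $S=e^{hB}$ to obtain $Z$. Put $b=I-SZ$ and $\sigma=\sum_l\|S^lb\|$. In the sum in (3.1), split
$$
F=(I-U(h)Z)F+U(h)ZF .
$$

*Step 1: the first term of the splitting.* Duhamel's formula gives $\|U(h)-S\|\le Kh$. It also gives, for $t\le1$,
$$
\|U(t)b\|\le\|e^{tB}b\|+\int_0^1\|e^{rB}b\|\,dr\le K\|S^{\lfloor t/h\rfloor}b\|+Kh\sigma .
$$
Therefore
$$
\|U(t)(I-U(h)Z)\|\le K\|S^{\lfloor t/h\rfloor}b\|+Kh\sigma+2K^2h\zeta .
$$
The arguments $\tau-h-t$, for $t\in\mathcal G$, are spaced by $h$ and number at most $1/h$. So the first term of the splitting contributes at most
$$
2K(2K\sigma+2K^2\zeta)\|F\|\le CK^4n^4\|F\| .
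$$

It remains to bound the quadrature error
$$
\sum_{t\in\mathcal G}g(t)-\frac1h\int_0^\tau g,\qquad\text{where } g(t)=U(\tau-t)F'U(t),\quad F'=ZF .
$$

*Step 2: passing to Fourier series.* Put $\nu=2+2\|A\|$, so that $\|B+\Delta\|\le\nu$. Then $\|g\|\le4K^2\|F'\|$ and $\|g'\|\le8K^2\nu\|F'\|$. Let $\chi$ equal $\nu/h$ on the windows $[t,t+h/\nu]$, $t\in t_0+h\mathbb Z$, and zero elsewhere.

For $t\in\mathcal G$, the mean of $g$ over the window differs from $g(t)$ by at most $8K^2h\|F'\|$. At most two other windows meet $[0,\tau]$. Hence
$$
\Bigl\|\sum_{t\in\mathcal G}g(t)-\int_0^\tau\chi g\Bigr\|\le16K^2\|F'\| .
$$
In $L^2$ we have $\chi(t)=h^{-1}\sum_lc_le^{2\pi\mathrm ilt/h}$, where $c_0=1$ and $|c_l|\le\min(1,\nu/|l|)$. Thus
$$
\int_0^\tau\chi g-\frac1h\int_0^\tau g=\frac1h\sum_{l\ne0}c_l\,\widehat g(2\pi l/h),\qquad
\widehat g(\xi)=\int_0^\tau g(t)e^{\mathrm i\xi t}dt. \tag{3.3}
$$

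*Step 3: bounding $\widehat g$.* As a function of $\tau$, the integral $\widehat g(\xi)$ is a convolution. By (2.1) and Laplace inversion,
$$
\widehat g(\xi)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1}e^{\tau z}(zI-B-\Delta)^{-1}F'\bigl((z-\mathrm i\xi)I-B-\Delta\bigr)^{-1}dz .
$$
On this line $\|(zI-B)^{-1}\Delta\|\le1/2$. Lemma 3.3 therefore gives
$$
\|(zI-B-\Delta)^{-1}\|\le4enK\sum_\lambda|z-\lambda|^{-1},
$$
where the sum is over the eigenvalues of $B$.

For eigenvalues $\lambda,\mu$ of $B$ and real $y$, put
$$
\begin{gathered}
a=1+|\operatorname{Re}\lambda|+|y-\operatorname{Im}\lambda|,\qquad a'=1+|\operatorname{Re}\mu|+|y-\xi-\operatorname{Im}\mu|,\\
d=1+|\operatorname{Re}\lambda|+|\operatorname{Re}\mu|+|\operatorname{Im}(\lambda-\mu)-\xi| .
\end{gathered}
$$
For $z=1+\mathrm iy$ we have $|z-\lambda||z-\mathrm i\xi-\mu|\ge aa'/2$. Also $a+a'\ge d$. Treating the regions $a\le a'$ and $a>a'$ separately, we get
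$$
\int_{\mathbb R}\frac{dy}{aa'}\le4\int_1^\infty\frac{dx}{x\max(x,d/2)}\le\frac{8\log(ed)}d .
$$
Write $d_l$ for the value of $d$ at $\xi=2\pi l/h$. The norm of (3.3) is then at most
$$
Cn^2K^2\|F'\|\sum_{\lambda,\mu}\ \sum_{l\ne0}\frac{|c_l|\log(ed_l)}{hd_l}. \tag{3.4}
$$

*Step 4: summing over $l$.* Fix $\lambda,\mu$ and put $x=h\operatorname{Im}(\lambda-\mu)/(2\pi)$, so that $|x|\le\nu/\pi$. We have
$$
\frac1{hd_l}\le\min\Bigl(R,\frac1{2\pi|x-l|}\Bigr),\qquad \log(ed_l)\le C(L+\log|l|).
$$
Use the bound $R$ for the at most two indices with $|x-l|<1$. The terms with $|l|\le2\nu$ then total at most $CL(R+\log(e\nu))$. For $|l|>2\nu$ we have $|x-l|\ge|l|/2$, so these terms total at most
$$
C\nu\sum_{l>2\nu}\frac{L+\log l}{l^2}\le CL .
$$
There are at most $n^2$ pairs $\lambda,\mu$, and $\|F'\|\le CKn\|F\|$. So (3.4) is at most $CK^3n^5L(L+R)\|F\|$. Together with Steps 1 and 2, this proves (3.1). ∎

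Always $R\le2^s$, but $R$ is usually far smaller.

**Corollary 3.6.**

*(a) If every eigenvalue of $B$ satisfies $|\operatorname{Im}\lambda|\le\kappa(1+|\operatorname{Re}\lambda|)$, where $\kappa\ge1$, then $R\le\kappa/\pi$.*

*(b) Let $A$ be arbitrary and $0<\eta<1$. Suppose that the scaling parameters used for $tA$, $1\le t\le2$, are at most $s$. Then the resonance factor of $tA$ is at most $2n^2(s+1)/\eta$ for all $t\in[1,2]$ outside a set of measure at most $\eta$.*

*Proof.* (a) Let $d$ be the denominator in (1.3). Then
$$
2\pi2^k\le|\operatorname{Im}(\lambda-\mu)-2\pi2^kl|+|\operatorname{Im}(\lambda-\mu)|\le2\kappa d .
$$

(b) Fix $k$ and a pair of eigenvalues of $A$, and put $x=|\operatorname{Im}(\lambda-\mu)|/(2\pi2^k)$. Put $\delta=\eta/(9n^2(s+1))$. Consider the set of $t\in[1,2]$ such that $|tx-l|<\delta$ for some integer $l\ne0$. It is empty if $x<1/4$. Otherwise its measure is at most $(x+2)\,2\delta/x\le18\delta$.

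There are at most $n^2(s+1)/2$ choices of $k$ and of an unordered pair of distinct eigenvalues. Outside the union of the corresponding sets, $R\le1/(2\pi\delta)$. ∎

We next show that $R$ cannot be removed. The standard model allows each arithmetic operation any relative error of modulus at most $u$ [10, sect. 2.2]. The following theorem concerns that model, and does not exhibit a run in IEEE arithmetic.

**Theorem 3.7.** *Let $M=2^k\ge2$ satisfy $400\cdot2^pM^2u\le1$, and let $0\le a\le M$. Put*
$$
A=\frac\lambda2\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\lambda=-a+2\pi\mathrm iM .
$$
*In the 2-norm this normal matrix has $K=1$, $\omega=0$ and $R=M/(1+a)$. The standard model permits a run of Algorithm 2.1 with the following property. For each $j=0,\dots,p$, if*
$$
\|\Delta A\|_2\le\varepsilon\|A\|_2\quad\text{and}\quad\|P_j-\varphi_j(A+\Delta A)\|_2\le\varepsilon\|\varphi_j(A)\|_2,
$$
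*then $\varepsilon\ge2^{-j}Ru/26$.*

*Proof.* In the orthonormal basis $v_0=(1,1)^T/\sqrt2$, $v_1=(1,-1)^T/\sqrt2$, we have $A=\operatorname{diag}(0,\lambda)$. Hence $\|\varphi_j(A)\|_2=1/j!$ and $2\pi M\le\|A\|_2\le7M$. Since $2^{-s}|\lambda|\le\theta<4\pi$, we have $s\ge k$.

In (1.3), the terms with a power of two at most $M$ and with two distinct eigenvalues have maximum $M/(1+a)\ge2/3$. All other terms are at most $1/\pi$. This gives the value of $R$.

Let all operations be exact, except those that finally produce the entries of $P_0$ at time $h=1/M$. There, multiply the first row by $1+u$ and the second by $1-u$. In the basis $v_0,v_1$, the resulting matrix is
$$
Y=\begin{bmatrix}1&u\beta\\u&\beta\end{bmatrix},\qquad \beta=\rho_0(2^{-s}\lambda)^{2^{s-k}} .
$$
By the bound on $\psi$, we have $\beta=\beta_0e^\delta$ with $\beta_0=e^{-a/M}$ and $|\delta|\le7u$. Thus $\|Y-\operatorname{diag}(1,\beta_0)\|_2\le10u$. Expanding to first order about $\operatorname{diag}(1,\beta_0)$ gives
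$$
\Bigl|v_1^*Y^lv_0-u\sum_{t=0}^{l-1}\beta_0^t\Bigr|\le100M^2u^2,\qquad 0\le l\le M. \tag{3.5}
$$
The sum in (3.5) is nonnegative. For $l\ge M/2$ it is at least $\int_0^{M/2}e^{-at/M}dt\ge M/(2+a)$.

The output is the exact $M$th power of the state at time $h$. Hence $P_0=Y^M$. At time $h$, each $P_j$ with $j\ge1$ maps $v_0$ to $v_0/j!$. The outputs therefore satisfy
$$
j!\,P_jv_0=\sum_{l=0}^{M-1}\frac{(l+1)^j-l^j}{M^j}\,Y^{M-1-l}v_0,\qquad j\ge1 .
$$
The weights are nonnegative and sum to one. Those with $l<M/2$ sum to $2^{-j}$. By (3.5) and the assumption on $M^2u$, for every $0\le j\le p$,
$$
j!\,|v_1^*P_jv_0|\ge\frac{2^{-j}uM}{2+a}-100M^2u^2\ge\frac{2^{-j-1}uM}{2+a}\ge2^{-j-2}Ru. \tag{3.6}
$$

If $\varepsilon\|A\|_2>1$, then $\varepsilon>1/(7M)\ge Ru$ and we are done. Otherwise $H=\varphi_j(A+\Delta A)$ has norm at most $e/j!$. It commutes with $A+\Delta A$, so
$$
\lambda\,v_1^*Hv_0=v_1^*(H\Delta A-\Delta A\,H)v_0 .
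$$
Thus $j!\,|v_1^*Hv_0|\le2e\varepsilon$, and $j!\,|v_1^*P_jv_0|\le(2e+1)\varepsilon$. Comparison with (3.6) proves the theorem. ∎

For $a=0$ the matrix is skew-Hermitian, and the mixed error is at least of order $u\|A\|$. On the whole family, for fixed $p$, Theorems 3.5 and 3.7 agree up to powers of $L$ whenever both apply. The mechanism is aliasing: at the step $h$, two distant eigenvalues have nearly the same exponential. It is analogous to the step size resonances of integrators for oscillatory problems [8].

## 4. Computational cost analysis and parameter selection

Resonance occurs because the steps $2^{-k}$ are fixed in advance. We change them by first dividing $A$ by a prime $q$. The matrix $A/q$ satisfies (1.1) with the pair $(K,\omega/q)$.

**Lemma 4.1.** *For all but at most $n^2L_0^2$ primes $q$, the resonance factor of $A/q$ is at most $q/\pi$, whatever scaling parameter is used.*

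*Proof.* For eigenvalues $\lambda,\mu$ of $A$ and $k\ge0$, put $x=\operatorname{Im}(\lambda-\mu)/(2\pi2^k)$. Let $\bar x$ be a nearest integer to $x$. Call $q$ bad if it divides one of the nonzero integers $\bar x$.

A nonzero $\bar x$ requires $2^k\le\|A\|$, which leaves at most $2L_0$ values of $k$. Each nonzero $\bar x$ has modulus at most $2+2\|A\|$, and so has at most $L_0$ prime divisors. There are at most $n^2/2$ unordered pairs of distinct eigenvalues. Hence at most $n^2L_0^2$ primes are bad.

For any other $q$ and any $l\ne0$, we have $ql\ne\bar x$, and so $|x-ql|\ge1/2$. The corresponding term of (1.3) for $A/q$ is at most $q/(2\pi|x-ql|)\le q/\pi$. ∎

Given $0<\eta<1$, put $N=\lceil n^2L_0^2/\eta\rceil$, and let $Q$ be the $N$th prime. Chebyshev's estimate gives $Q\le CN\log(2N)$. A prime drawn uniformly from the first $N$ is bad with probability at most $\eta$. No eigenvalues have to be computed.

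For the cost, fix $m$ and let $s_A$ be the least $s\ge0$ with $2^{-s}\|A\|\le\theta$. If $q\le2^{s_A}$, the corresponding parameter for $A/q$ satisfies
$$
s\le s_A-\lfloor\log_2q\rfloor,\qquad\text{and hence}\qquad q2^s\le2^{s_A+1}. \tag{4.1}
$$
Binary powering forms the $q$th power of a state with at most $2\lfloor\log_2q\rfloor$ products. Each product (2.4) takes $p+1$ matrix multiplications. Compared with Algorithm 2.1 run with $s=s_A$, the number of additional matrix multiplications is therefore at most
$$
(p+1)\log_2Q=O\bigl(p\log(2nL_0/\eta)\bigr). \tag{4.2}
$$

## 5. Proposed and existing algorithms

### 5.1. The new algorithm

**Algorithm 5.1.** The inputs are $A$, $p$ and $\eta$.

1. Compute $s_A$, $N$ and $Q$ as in section 4.
2. If $2^{s_A}\le Q$, put $q=1$. Otherwise draw $q$ uniformly from the first $N$ primes.
3. Apply Algorithm 2.1 to $A/q$, with the least $s\ge0$ such that $2^{-s}\|A\|/q\le\theta$.
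4. Regard the result as a state at time $1/q$, and raise it to the power $q$ by binary powering with (2.4).

The division by $q$ is one more rounded operation in forming $X$, so the proof of Lemma 2.2 covers it.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $A$ satisfy (1.1), and let the computation in Algorithm 5.1 satisfy (H1) and (H2). Put $L=s_A+L_0$ and*
$$
\varepsilon=CK^8n^5L^2(L+Q)Q\,\gamma .
$$
*If $K^22^{s_A}\varepsilon\le1$, then with probability at least $1-\eta$ the outputs satisfy (1.2) for some $\Delta A$ with*
$$
\|\Delta A\|\le CK^3n\,2^{s_A}\gamma .
$$
*The exceptional choices of $q$ do not depend on the rounding errors. The additional cost is bounded by (4.2).*

*Proof.* If $q=1$, the resonance factor is at most $2^{s_A}\le Q$. Otherwise, Lemma 4.1 shows that the resonance factor of $A/q$ is at most $Q$ with probability at least $1-\eta$. Fix such a $q$. Let $C_1\ge1$ be the constant in Theorem 3.5, and put
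$$
\varepsilon_1=C_1K^6n^5L^2(L+Q)\gamma .
$$
Take $C=544C_1$.

Theorem 3.5 applies to $A/q$ and gives a perturbation $\Delta'$. Put $\Delta A=q\Delta'$ and $\widetilde A=A+\Delta A$. By (4.1) and the smallness condition,
$$
\|\Delta A\|\le2C_1K^3n2^{s_A}\gamma\le\frac1{2K}.
$$
The state $T$ produced in step 3 satisfies $|T-e^{\widetilde W/q}|_{1/q}\le\varepsilon_1$. By (2.1), $|e^{t\widetilde W}|_t\le2K$ on $[0,1]$.

Now apply Lemma 2.3 with $K'=2K$ and $\varepsilon_0=\varepsilon_1$. Its parameter is
$$
\delta=8K^2(\varepsilon_1+16K^2\gamma)\le136K^2\varepsilon_1 .
$$
Thus $q\delta\le\varepsilon/4$ and $K'^2q\delta\le K^2\varepsilon\le1$. The lemma bounds the final error in $|\cdot|_1$ by $q\delta$, which proves (1.2). ∎

### 5.2. Existing algorithms

Hypotheses (H1) and (H2) do not refer to a particular approximant. The upper bounds therefore apply to any method that doubles from accurate starting values, including that of Skaflestad and Wright [15] when its starting values satisfy (H1). The $(0,0)$ block is computed independently of the others, so the bounds also apply to ordinary scaling and squaring for $e^A$.

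Scaling factors other than powers of two have been used before, for example in [3, 6]. Their purpose there is to reduce cost or overscaling. Here the factor $q$ serves to avoid resonance.

## 6. Conclusions

We have extended the backward error theorem of Al-Mohy and Liu to floating-point arithmetic, in mixed form and under explicit conditions on the precision. A single perturbation of $A$ accounts for the amplified rounding errors in all the functions $\varphi_j$, apart from a remainder governed by $K$ and the resonance factor. The algorithm is mixed forward–backward stable for Hermitian matrices. In the standard model it is not so for all normal matrices. A random prime in the scaling removes the dependence on resonance, at a logarithmic additional cost.

The powers of $n$ and $K$ in Theorems 3.5 and 5.2 are large, and we do not claim that they are sharp. Those theorems describe the dependence on $\|A\|$ and on the spectrum, and they will rarely give useful numerical bounds in double precision. We have not tested Algorithm 5.1 numerically. Matrices for which $K$ is very large, and the triangular variant of the algorithm, are not settled by this analysis.
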